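\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\mathsf{h}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{\LARGE\bf The Key Cost of a Snapshot: Distortion based Security\\ for Linear Gaussian Systems with Disclosed States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few bits of key can keep an eavesdropper's estimate of a dynamical system far from its state, but the protection can vanish once she sees the plant a single time. We determine how much key prevents this for time-invariant linear Gaussian systems with a known initial state and a noiseless real-valued link. The eavesdropper hears all $T$ transmissions and also sees $s$ states exactly. The transmissions must reduce her mean-square error on any other state, in any direction, by at most a fraction $\eps$. For a fixed system and fixed $s$, as $T\to\infty$ and then $\eps\to0$, the optimal key length is asymptotic to $hT$ for unstable systems, where $h$ is the topological entropy. It is asymptotic to $\frac d2 s\log_2T$ for systems of spectral radius one, where $d$ is the sum of the squared sizes of the Jordan blocks on the unit circle. For stable systems and fixed $\eps$, $\Theta(s)$ bits are necessary and sufficient over an unlimited horizon, provided the eavesdropper's choices do not depend on what she observes. The schemes are randomized and have no delay, and the lower bounds hold for all lossless codes.
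\end{abstract}

\section{Introduction}
In a cyber-physical system (CPS), the harm an eavesdropper can do often depends on how accurately she can locate the state. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada~\cite{AKDFT} therefore measure security by her mean-square error. They show that very short keys can make this error maximal. For a linear Gaussian system one bit is enough on average: the sender, Alice, transmits either the trajectory or its mirror image, and the receiver, Bob, knows which.

The plaintext of a CPS, however, is a physical object. The eavesdropper, Eve, may watch the drone fly past. One sighting tells her whether the trajectory was mirrored, and from then on she tracks it perfectly. The shifting+mirroring scheme for trajectories in~\cite{AKDFT} fails in the same way, because one sighting reveals the offset in all later transmissions. This fragility is a well-known objection to distortion as a measure of security~\cite{SC14}. For continuous states it looks hard to avoid, since a $k$-bit key leaves only $2^k$ candidate trajectories and an exact state carries infinitely many bits.

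A simple example shows a way out. Let a drone drift along a line, $X_{t+1}=X_t+w_t$. Suppose Alice sends $X_t$ modulo a small number $\delta$ in the clear, and encrypts only the choice of a point in the resulting grid. The public part says almost nothing about the coarse position. It does force all $2^k$ candidates onto one grid, which has about $\sqrt t/\delta$ likely points at time $t$. If $2^k\gg\sqrt T/\delta$, many candidates pass \emph{exactly} through the point where Eve saw the drone. They arrive from different places and then separate again. This suggests that a snapshot costs $\frac12\log_2T$ bits of key.

We prove that this count is correct to leading order, and we find its form for every linear Gaussian system with a known initial state. Let $W_m$ be the $m$-step controllability Gramian of the noise. Up to $O(s)$, the governing quantity for $s$ snapshots over a horizon $T$ is
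\[
\tfrac s2\log_2\det\big(I+W_{\lfloor T/s\rfloor}\big).
\]
Our contributions are the following. All constants depend on the system.

\noindent$\bullet$ We give an explicit zero-delay scheme whose key exceeds this quantity by $O(s\log\log T)$ bits at any fixed accuracy. Eve may choose the snapshots and the target adaptively, after hearing everything.

\noindent$\bullet$ We prove a converse with the same leading constant in the limit of high accuracy. We also show that the same order of key is needed to preserve any fixed fraction of Eve's distortion.

\noindent$\bullet$ For stable systems we show that $\Theta(s)$ bits are necessary and sufficient for all horizons, when Eve's times and target are unknown to Alice but fixed in advance. If Eve is adaptive and $s$ is fixed, the answer is $\Theta(\log\log T)$.

\subsection{Related Work}
Distortion was introduced as a secrecy measure for Shannon's cipher system~\cite{Shannon} by Yamamoto~\cite{Yamamoto}. The closest earlier work on disclosed plaintext is by Schieler and Cuff~\cite{SC14}. They point out the fragility described above, and find the optimal key \emph{rate} of block codes for an i.i.d.\ finite-alphabet source whose past symbols reach Eve through a memoryless channel. Our scheme shares their division of the message into a public and an encrypted layer. Our setting differs in having a continuous source with memory, no delay, and a few exact disclosures at unknown times.

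Tsai \emph{et al.}~\cite{Tsai} avoid fragility by using a fresh key for each symbol. The schemes of~\cite{AKDFT} reuse one key along a trajectory, and assume that Eve never sees the state. Honey encryption~\cite{JR} makes every wrong key decrypt to a plausible message, and we use its quantile encoding. Han \emph{et al.}~\cite{Han} recently listed as open the question of how much key restores such deception when Eve observes outcomes, such as the route of a vehicle. Our results answer a version of this question for linear Gaussian dynamics.

In secure state estimation over packet-dropping or wiretap channels~\cite{TGP,Wiese}, instability helps the defender by amplifying Eve's errors. Here instability is what makes the key long. The key rate we obtain equals the threshold in the data-rate theorem for stabilization~\cite{TM,NE}, although our link has unlimited capacity.

Several tools come from elsewhere. A Gaussian is almost uniform modulo a fine lattice~\cite{MR}, a fact used for key generation in~\cite{LLB}. Cutting a density into horizontal layers so that its translates can coalesce is due to Wilson~\cite{Wilson}. The converse draws on Nelson's observation that the forward and backward drifts of a diffusion determine the gradient of its log-density~\cite{Nelson}. To make this quantitative we adapt the optimal transport argument in Serre's inequality for divergence-free positive tensors~\cite{Serre}. We then add entropy over scales, in the spirit of~\cite{HS}.

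\subsection{Notation}
We write $A'$ and $A^H$ for the transpose and conjugate transpose, $[T]=\{1,\dots,T\}$, and $X_S=(X_\tau)_{\tau\in S}$. Logarithms are to base two. Discrete and differential entropies are $H$ and $\hd$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_r$ is the $L^r$ norm of a random vector. The constants $c,C>0$ and $\varrho\in(0,1)$ depend only on the system and may change from line to line, while $C_\eps$ may also depend on $\eps$. For positive semidefinite matrices, $M_1\asymp M_2$ means $cM_2\preceq M_1\preceq CM_2$.

\section{System Model}
\subsection{System Dynamics}
The state $X_t\in\R^n$ obeys
\begin{equation}\label{eq:sys}
X_{t+1}=AX_t+Bw_t,\qquad X_0=0,
\end{equation}
where the $w_t\in\R^q$ are independent standard Gaussian vectors. The matrix $A$ includes any linear state feedback. A known initial state or reference input can be subtracted. We assume that $(A,B)$ is controllable and that $B$ has rank $q\ge1$. This loses nothing, because the state stays in the reachable subspace.

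Let $h=\sum_{|\lambda|>1}\log|\lambda|$, summed over the eigenvalues of $A$ with multiplicity. Let $d$ be the sum of the squared sizes of the complex Jordan blocks of $A$ with $|\lambda|=1$. We call $A$ \emph{stable} if $h=d=0$. Define
\[
W_m=\sum_{j=0}^{m-1}A^jBB'(A^j)',\qquad g(m)=hm+\frac d2\log m,\qquad
\Gamma=hT+\frac d2\,s\log\frac Ts .
\]

\begin{lemma}[Proof in Appendix~\ref{app:gram}]\label{lem:gram}
For any controllable pair $(A,B)$ and all $m'\ge m\ge n$:
\begin{enumerate}
\item[(a)] $\frac12\log\det W_m=g(m)+O(1)$. Also $\frac12\log\det(I+W_j)=g(j)+O(1)$ for all $j\ge1$.
\item[(b)] $\|W_m^{-1/2}A^j\|\le C(\varrho^j+m^{-1/2}+\varrho^{m-j})$ for $0\le j\le m$. The three terms are needed only if $A$ has eigenvalues inside, on and outside the unit circle, respectively.
\item[(c)] If all eigenvalues are outside the unit circle, then $W_m\asymp A^m(A^m)'$ and $W_{m'}\preceq C\|A\|^{2(m'-m)}W_m$.
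\item[(d)] If all eigenvalues are on the unit circle, then $A^{im}W_m(A^{im})'\asymp W_m$ for $0\le i\le n$, and $W_{m'}\preceq C(m'/m)^{2n}W_m$.
\end{enumerate}
\end{lemma}

\subsection{Communication and Attacker/Defender Models}
\noindent\textbf{Defender Model.} Alice and Bob share a key $K$, uniform on $\{0,\dots,2^k-1\}$ and independent of the noise. At time $t\in[T]$ Alice sends a packet $Z_t$ that depends on $X_1,\dots,X_t$, on $K$, and on her own random coins. As in~\cite{AKDFT}, the link is noiseless and carries real numbers. Bob must recover $X_t$ from $(K,Z_1,\dots,Z_t)$ with probability one.

\noindent\textbf{Attacker Model.} Eve knows the system and the scheme, and has unlimited computing power. She receives $Z=(Z_1,\dots,Z_T)$ and the \emph{snapshots} $X_S$ for a set $S\subseteq[T]$ with $|S|\le s$. She selects a time $t\in[T]$ and a direction $v\in\R^n$, and outputs an estimate $\hat x$ of $v'X_t$. The time $t$ may lie before, between or after the snapshots. A \emph{scheduled} Eve fixes $(S,t,v)$ in advance, without telling Alice. An \emph{adaptive} Eve first reads all of $Z$, then opens states one at a time in any order, and finally chooses $(t,v)$. By conditioning on her coins we may take her to be deterministic.

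\subsection{Distortion Metric}
No scheme can hide what the snapshots themselves imply. For fixed $S$ and $t$, the error covariance without any transmissions is the deterministic matrix $R_{S,t}=\Cov(X_t\mid X_S)$. We require Eve's target to satisfy $v'R_{S,t}v>0$, and we set
\[
D=\E\left[\frac{(v'X_t-\hat x)^2}{v'R_{S,t}v}\right].
\]
\begin{definition}
A scheme is \emph{$\eps$-secure} against a class of attackers if $D\ge1-\eps$ for every attacker in the class.
\end{definition}
Against scheduled attackers this is equivalent to
\begin{equation}\label{eq:sched}
\E\,\Cov(X_t\mid Z,X_S)\succeq(1-\eps)R_{S,t}\qquad\text{for all }t\text{ and all }|S|\le s.
\end{equation}
For $S=\emptyset$, it implies that the average distortion of~\cite{AKDFT} is at least $1-\eps$ times its maximum, in every coordinate system. Note that $D$ is an expectation. We do not require a bound for every individual transcript.

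\subsection{Design Goal and Main Result}
Let $k_{\rm sch}\le k_{\rm ad}$ be the least key lengths that permit $\eps$-security against scheduled and adaptive attackers.

\begin{theorem}\label{thm:main}
Consider the system~\eqref{eq:sys}, with $1\le s\le T$ and $0<\eps\le1/4$.
\begin{enumerate}
\item[(i)] $k_{\rm ad}\le\Gamma+Cs\log\log(T/\eps)+C\log(1/\eps)$.
\item[(ii)] If $A$ is stable, then $k_{\rm sch}\le Cs\log\log(1/\eps)+C\log(1/\eps)$, with a scheme that does not depend on $T$.
\item[(iii)] $k_{\rm sch}\ge c(1-\eps)^2(\Gamma+s)$. This part holds for every $\eps\in(0,1)$.
\item[(iv)] $k_{\rm sch}\ge\big(1-C/\log(1/\eps)\big)\Gamma-C_\eps s$.
\item[(v)] If $A$ is stable and $T\ge4$, then $k_{\rm ad}\ge\log\log T-C$.
\end{enumerate}
The lower bounds remain true if Alice and Bob may code with arbitrary delay.
\end{theorem}

\begin{corollary}
Fix $s$, and let $k^*$ be either $k_{\rm sch}$ or $k_{\rm ad}$. Then
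\[
\lim_{\eps\to0}\limsup_{T\to\infty}\frac{k^*}{T}=h,\qquad\text{and if $h=0$,}\qquad
\lim_{\eps\to0}\limsup_{T\to\infty}\frac{k^*}{\log T}=\frac{ds}{2}.
\]
The same holds with $\liminf$. If $A$ is stable and $\eps\le 1/4$ is fixed, then $k_{\rm sch}$ is bounded in $T$ and $k_{\rm ad}=\Theta(\log\log T)$.
\end{corollary}

\textbf{Example.} A drone modeled by three double integrators driven by random accelerations has $h=0$ and $d=12$. Each snapshot costs $6\log T$ bits to leading order. If a stabilizing controller holds the drone near a known path, the cost of a scheduled snapshot no longer depends on the length of the flight.

\section{A Lattice based Encoding Scheme}
\subsection{Building Step: Scalar Coordinates and Flat Densities}
Security does not depend on the basis of the state space, so we use the controller canonical form~\cite{Luenberger}. In this form the state consists of $q$ shift registers. At each step, the $q$ new entries are a linear function of the previous state plus a nondegenerate Gaussian vector. List all new entries in chronological order as $y=(y_1,\dots,y_{qT})$. After a Cholesky factorization of the noise covariance and a rescaling of each register,
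\[
y_i=\mu_i+\omega_i,
\]
where the $\omega_i$ are independent with the standard normal density $\varphi$. Here $\mu_i$ is linear in the previous state and in the earlier entries of the current step. Every coordinate of every $X_t$ is either some $y_i$ or an initial zero.

The precision matrix $Q$ of $y$ satisfies $y'Qy=\sum_i(y_i-\mu_i)^2$. It is therefore banded, and $Q\preceq\sigma^{-2}I$ for some $\sigma\in(0,1]$ independent of $T$. Conditioning on coordinates replaces $Q$ by a principal submatrix. Hence, \emph{given any set of coordinates of $y$, the others have covariance at least $\sigma^2I$}.

The scheme has two parameters, $\eta\in(0,1/2]$ and an even integer $r\ge2$. Put $\delta=\sigma/\sqrt{\ln(3/\eta)}$.

\begin{lemma}\label{lem:sum}
If $p$ is a Gaussian density on $\R^m$ with covariance at least $\sigma^2I$, then for every $u\in\R^m$,
\[
(1-\eta)^m\le\delta^m\sum_{x\in u+\delta\ZZ^m}p(x)\le(1+\eta)^m .
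\]
\end{lemma}
\begin{IEEEproof}
The density $p$ is a mixture of translates of $\mathcal N(0,\sigma^2I)$, so it suffices to treat $m=1$ and variance $\sigma^2$. By Poisson summation, the middle expression then differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2/\delta^2}\le\eta$.
\end{IEEEproof}

Call a density $p$ \emph{flat with spacing $\Delta$} if $\Delta\sum_{j\in\ZZ}p(x+j\Delta)=1$ for all $x$. The Gaussian is only approximately flat, and the error would accumulate over an unlimited horizon. We therefore write it as an exact mixture of flat densities.

Let $\theta(x)=\delta\sum_j\varphi(x+j\delta)\in[1-\eta,1+\eta]$. Then $p_0=\varphi/\theta$ is a probability density, flat with spacing $\delta_0=\delta$. The remainder $f=\varphi-(1-\eta)p_0$ is nonnegative and has mass $\eta$. Since $f=\int_0^\infty\mathbf 1\{f>z\}\,dz$, it is a mixture of uniform densities on the component intervals of its superlevel sets. The uniform density on a half-open interval is flat, with the length of the interval as its spacing. Thus
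\[
\varphi=\E\,p_\iota ,
\]
where the random \emph{label} $\iota$ equals $0$ with probability $1-\eta$, and each $p_\iota$ is flat with some spacing $\delta_\iota$. The integral over $z$ of the number of components of $\{f>z\}$ is $\frac12\int|f'|$. The Fourier series of $\theta$ gives $|\theta'|\le C$, so
\begin{equation}\label{eq:spacing}
\E[1/\delta_\iota]=\frac{1-\eta}\delta+\frac12\int|f'|\le\frac C\delta .
\end{equation}

\subsection{Encoding and Decoding}
For each scalar $y_i$, in order, Alice does the following.
\begin{enumerate}
\item She draws $\iota_i$ from the conditional law of the label given $\omega_i$, and sets $u_i=y_i\bmod\delta_{\iota_i}$.
\item She forms the distribution on the grid $u_i+\delta_{\iota_i}\ZZ$ that gives the point $x$ mass $\delta_{\iota_i}p_{\iota_i}(x-\mu_i)$. She draws $V_i$ uniformly from the subinterval of $(0,1)$ that the quantile function of this distribution maps to $y_i$.
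\item She draws $a_{i,1},\dots,a_{i,r}$ independently and uniformly from $[0,1)$, and sends
\[
\iota_i,\qquad u_i,\qquad(a_{i,j})_{j\le r},\qquad \widetilde V_i=V_i+\sum_{j=1}^ra_{i,j}K^j\bmod1 .
\]
\end{enumerate}
Bob subtracts the pad, computes $\mu_i$ from the values already decoded, and applies the quantile function. He recovers $y_i$ without delay. The $a_{i,j}$ are independent of the data and may instead come from a public random source. For Theorem~\ref{thm:main}(ii) we will take $r=2$, so that each scalar is sent as a label and four real numbers.

Let $P=(\iota_i,u_i)_i$, and let $\pi$ be the conditional law of the trajectory given $P$. Let $X^\kappa$ be the trajectory obtained by decoding $Z$ with the key $\kappa$, so that $X=X^K$.

\begin{lemma}\label{lem:keys}
The key $K$ is independent of $Z$. Given $(P,K)$, the trajectories $X^\kappa$ are $(r+1)$-wise independent, each with law
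\[
\pi(y)=\prod_i\delta_{\iota_i}p_{\iota_i}(y_i-\mu_i),\qquad y_i\in u_i+\delta_{\iota_i}\ZZ .
\]
Under $\pi$ the states form a Markov chain.
\end{lemma}
\begin{IEEEproof}
The label $\iota_i$ is independent of the past. By flatness, given the past and $\iota_i$, the offset $u_i$ is uniform on $[0,\delta_{\iota_i})$, whatever the value of $\mu_i$. Given also $u_i$, the value $y_i$ has the distribution in step 2, so $V_i$ is uniform. Hence the $V_i$ are i.i.d.\ uniform and independent of $(P,K)$. This gives the formula for $\pi$ and the Markov property.

It follows that all the $\widetilde V_i$ and $a_{i,j}$ are i.i.d.\ uniform given $(P,K)$, so $Z$ is independent of $K$. Key $\kappa$ decodes with the quantile $\widetilde V_i-\sum_ja_{i,j}\kappa^j\bmod1$. For $r+1$ distinct integers $\kappa$, these quantiles are the image of $(\widetilde V_i,-a_{i,1},\dots,-a_{i,r})$ under an integer Vandermonde matrix. A nonsingular integer matrix preserves the uniform law on the torus, which proves the independence.
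\end{IEEEproof}

\subsection{Eve's Posterior}
The \emph{ambiguity set} after the snapshots is $\mathcal A_S=\{\kappa:X^\kappa_S=X_S\}$. Eve's posterior on the key is uniform on $\mathcal A_S$. This is also true when $S$ is chosen adaptively, because every key in $\mathcal A_S$ would have produced the same answers and hence the same choices. Her posterior covariance of $X_t$ is therefore the empirical covariance $\widehat R_{S,t}$ of the points $(X_t^\kappa)_{\kappa\in\mathcal A_S}$.

Fix $S$ and $t\notin S$. Let $\tau^-$ be the last element of $S\cup\{0\}$ before $t$. Let $\tau^+$ be the first element of $S$ after $t$, or $t$ itself if there is none. The \emph{window} consists of the $m=q(\tau^+-\tau^-)$ scalars produced at times $\tau^-+1,\dots,\tau^+$. It is \emph{clean} if all its labels are $0$.

\begin{lemma}[Proof in Appendix~\ref{app:post}]\label{lem:post}
If $m\eta\le c\eps^2$, then for every integer $M\ge1$,
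\[
\Pr\Big(\text{the window is clean},\ |\mathcal A_S|>M,\ \widehat R_{S,t}\not\succeq(1-\eps)R_{S,t}\Big)\le C\Big(\frac{Cr^2}{\eps\sqrt M}\Big)^r .
\]
\end{lemma}
It remains to choose the key long enough that the ambiguity set stays large.

\section{Key Length of the Scheme}
In both proofs below we obtain $D\ge1-C\eps$. Rescaling $\eps$ then gives the stated bounds.

\subsection{General Systems and Adaptive Attackers}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\eta=c\eps^2/T$, $r=2\lceil Cs\log(T/\eps)\rceil$ and $M=\lceil Cr^4/\eps^2\rceil$. All labels are $0$ except with probability $qT\eta\le\eps$. There are at most $(T+1)^{s+1}$ pairs $(S,t)$, and the bound in Lemma~\ref{lem:post} is at most $C2^{-r}$. Thus, except with probability $2\eps$, all labels are $0$ and
\begin{equation}\label{eq:all}
|\mathcal A_S|>M\ \Longrightarrow\ \widehat R_{S,t}\succeq(1-\eps)R_{S,t}\qquad\text{for all }|S|\le s\text{ and }t\notin S.
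\end{equation}

Call a trajectory \emph{typical} if, for all $0\le\tau<\tau'\le T$, the increment $X_{\tau'}-A^{\tau'-\tau}X_\tau$ has norm at most $b=C\sqrt{\log(T/\eps)}$ after whitening by $W_{\tau'-\tau}$ on its range. By a union bound, the true trajectory is typical except with probability $\eps$.

Fix a transcript in which all labels are $0$. Eve's strategy is a decision tree, which we extend arbitrarily to answers that no key produces. It partitions the grid $u+\delta\ZZ^{qT}$ into leaves of the form $\{X_S=x_S\}$, where $S$ depends on the leaf. We count the leaves that contain a typical trajectory.

Let $p$ be the density of $y$, and give the grid point $x$ the weight $(\delta/b)^{qT}p(x/b)$. Lemma~\ref{lem:sum}, applied to the density of $by$, shows that the total weight is at most $2$. Consider a leaf that contains a typical trajectory. Let $\mathcal I$ be the set of scalars that it fixes, $x_{\mathcal I}$ their values, and $p_{\mathcal I}$ their marginal density. Applying Lemma~\ref{lem:sum} to the conditional density of the other scalars, we see that the leaf has weight at least
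\[
\tfrac12(\delta/b)^{|\mathcal I|}\,p_{\mathcal I}(x_{\mathcal I}/b).
\]

Write $S=\{\tau_1<\dots<\tau_{s'}\}$, $\tau_0=0$ and $m_j=\tau_j-\tau_{j-1}$. By the Markov property, $p_{\mathcal I}$ is the product over $j$ of the densities of the new coordinates of $X_{\tau_j}$ given $X_{\tau_{j-1}}$. The covariance in the $j$th factor is the principal submatrix of $W_{m_j}$ formed by its nonzero rows and columns. Its determinant is at most $\det(I+W_{m_j})$. By typicality, the whitened increment at $x_{\mathcal I}/b$ has norm at most one. Lemma~\ref{lem:gram}(a) now bounds the weight of the leaf from below by
\[
\tfrac12\prod_{j\le s'}(c\delta/b)^n\,2^{-g(m_j)} .
\]
By concavity, $\sum_jg(m_j)\le hT+\frac d2s'\log(T/s')\le\Gamma+Cs$. Also $b/\delta\le C\log(T/\eps)$. The leaves are disjoint, so at most $L$ of them contain a typical trajectory, where
\[
\log L=\Gamma+Cs\log\log(T/\eps).
\]

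Among these leaves, those that hold at most $M$ keys hold at most $LM$ keys in total. The key is uniform given $Z$. With $k=\lceil\log(LM/\eps)\rceil$, it falls in such a leaf with probability at most $\eps$. Together with~\eqref{eq:all}, this shows that with probability at least $1-4\eps$, Eve's posterior covariance at her chosen target is at least $(1-\eps)R_{S,t}$. Hence $D\ge(1-4\eps)(1-\eps)$, and $k$ satisfies the claimed bound.
\end{IEEEproof}

\subsection{Stable Systems over an Unlimited Horizon}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $\ell=\lceil C\log(1/\eps)\rceil$, $\eta=c\eps^2/\ell$, $r=2$ and $M=\lceil C/\eps^3\rceil$. Fix $S$ and $t\notin S$. We help Eve by running the scheme at least to time $t+\ell$, and by revealing $X_{t+\ell}$ and, if $t>\ell$, also $X_{t-\ell}$. Call the enlarged set of snapshots $S'$. We first claim that
\begin{equation}\label{eq:local}
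R_{S',t}\succeq(1-\eps)R_{S,t}.
\end{equation}
Since $A$ is stable, the map from $\omega$ to $y$ has bounded operator norm, so $cI\preceq Q\preceq\sigma^{-2}I$. Let $Q_S$ be $Q$ with the rows and columns of the revealed scalars deleted. The conditional covariance of the other scalars is
\[
Q_S^{-1}=\sigma^2\sum_{j\ge0}(I-\sigma^2Q_S)^j,
\]
and the $j$th term has norm at most $\varrho^j$. The same holds for $S'$. Because $Q$ is banded, for $j\le c\ell$ the entries of the $j$th term indexed by coordinates of $X_t$ are the same for $S$ and $S'$. Hence $\|R_{S,t}-R_{S',t}\|\le C\varrho^{c\ell}\le\eps\sigma^2$. Both matrices vanish outside the unrevealed coordinates of $X_t$, and on those coordinates $R_{S,t}\succeq\sigma^2I$. This proves~\eqref{eq:local}.

Let $\mathcal I$ be the set of scalars in $X_{S'}$, so that $|\mathcal I|\le n(s+2)$. Their covariance is bounded. Thus $\sum_{i\in\mathcal I}|y_i|\le b$ except with probability $\eps$, where now $b=C(s+\log(1/\eps))$. The number of points of $\prod_{i\in\mathcal I}(u_i+\delta_{\iota_i}\ZZ)$ that satisfy this inequality is at most
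\[
e^b\prod_{i\in\mathcal I}\ \sum_{x\in u_i+\delta_{\iota_i}\ZZ}e^{-|x|}\le e^b\prod_{i\in\mathcal I}(1+2/\delta_{\iota_i}).
\]
The labels are independent, so by~\eqref{eq:spacing} this number has mean at most $L=e^b(C/\delta)^{n(s+2)}$. Counting keys as before gives $\Pr(|\mathcal A_{S'}|\le M)\le\eps+LM2^{-k}$. Take $k=\lceil\log(LM/\eps)\rceil$. This has the claimed size, because $1/\delta\le C\sqrt{\log(1/\eps)}$.

The window of $(S',t)$ has at most $2q\ell$ scalars, so it is clean except with probability $\eps$. By Lemma~\ref{lem:post}, $\widehat R_{S',t}\succeq(1-\eps)R_{S',t}$ with probability at least $1-4\eps$. Therefore
\[
\E\,\Cov(X_t\mid Z,X_S)\succeq\E\,\widehat R_{S',t}\succeq(1-4\eps)(1-\eps)^2R_{S,t}.
\]
\end{IEEEproof}

\section{Lower Bounds on the Key Length}
The only property of the code used in this section is that, given $Z$, the trajectory takes at most $2^k$ values.

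\subsection{Reduction to One Snapshot}
Assume~\eqref{eq:sched} and put $\ell=\lfloor T/s\rfloor$, so that $\Gamma-Cs\le s\,g(\ell)\le\Gamma$. With $F_j=(Z,X_\ell,\dots,X_{(j-1)\ell})$, the chain rule gives
\begin{equation}\label{eq:chain}
k\ge\sum_{j=1}^sH(X_{j\ell}\mid F_j).
\end{equation}
The process $X_{(j-1)\ell+t}-A^tX_{(j-1)\ell}$, $0\le t\le\ell$, is a copy of~\eqref{eq:sys} that is independent of the earlier snapshots. Eve has used $j-1$ snapshots, so she has at least one left. It therefore suffices to bound $H(X_\ell\mid F)$ from below for an arbitrary side variable $F$ that satisfies
\begin{equation}\label{eq:one}
\E\,\Cov(X_t\mid F,X_\tau)\succeq(1-\eps)\Cov(X_t\mid X_\tau),\qquad 0\le t,\tau\le\ell .
\end{equation}

\subsection{Preserving a Constant Fraction of the Distortion}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $Y_\gamma=\sqrt\gamma X_\ell+N$, where $N$ is an independent standard Gaussian vector. We use two identities, conditionally on side information. The derivative in $\gamma$ of $I(X_\ell;Y_\gamma)$, in nats, is half the minimum mean-square error~\cite{GSV}. The derivative of that error is $-\E\tr(\Cov(X_\ell\mid Y_\gamma)^2)$~\cite{PP}.

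Put $b_m=\tr W_m$ for $1\le m\le\ell$. Given $(F,X_{\ell-m})$, the error at $\gamma=0$ is at least $(1-\eps)b_m$ by~\eqref{eq:one}. Its derivative is at least $-\E|X_\ell-A^mX_{\ell-m}|^4\ge-3b_m^2$. Removing $X_{\ell-m}$ from the conditioning can only increase the error. Hence
\[
\mmse(X_\ell\mid F,Y_\gamma)\ge\tfrac12(1-\eps)b_m\qquad\text{for }\gamma\le\gamma_m:=\frac{1-\eps}{6b_m}.
\]
Integrating over the intervals $[\gamma_{m+1},\gamma_m]$ and $[0,\gamma_\ell]$ gives
\[
H(X_\ell\mid F)\ge I(X_\ell;Y_{\gamma_1}\mid F)\ge\frac{(1-\eps)^2}{24}\Big[1+\sum_{m<\ell}\Big(1-\frac{b_m}{b_{m+1}}\Big)\Big].
\]
Since $b_m\le b_{m+1}\le(1+\|A\|^2)b_m$, the sum is at least $c\log(b_\ell/b_1)$. Since $\det(I+W_\ell)\le(1+b_\ell)^n$, Lemma~\ref{lem:gram}(a) shows that the bracket is at least $c(1+g(\ell))$. Now apply~\eqref{eq:chain}.
\end{IEEEproof}

\subsection{Building Step: From Conditional Means to Entropy}
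For the exact constant we must show that Eve's posterior has nearly full entropy over a long range of scales. However,~\eqref{eq:one} controls only her conditional means. The next lemma closes this gap. If Eve cannot predict a displacement from either of its endpoints, then her posterior must be spread almost evenly at scales much larger than the displacement.

\begin{lemma}\label{lem:flat}
Let $X\in\R^p$ be square integrable and let $F$ be any side variable. Let $\zeta_1,\dots,\zeta_p\in\R^p$ be jointly Gaussian and centered, with joint covariance between $\Lambda^{-1}I$ and $\Lambda I$. They may depend on $(X,F)$ in any way. Suppose that for some $\alpha\in(0,1]$ and all $i$,
\[
\E\big|\E[\zeta_i\mid F,X]\big|\le\alpha,\qquad \E\big|\E[\zeta_i\mid F,X-\zeta_i]\big|\le\alpha .
\]
Then, for an independent standard Gaussian vector $N$,
\[
\hd(X+\alpha^{-1}N\mid F)\le\hd(X+N\mid F)+C(p,\Lambda).
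\]
\end{lemma}
Without the hypothesis on conditional means, the difference of the two entropies could be $p\log(1/\alpha)$.

\begin{IEEEproof}
Constants in this proof depend only on $p$ and $\Lambda$. Let $N^*$ be a second independent standard Gaussian vector, and put $Y=X+\alpha^{-1}N^*$. Let $\rho$ be the conditional density of $X+N$ given $(F,Y)$. It is everywhere positive.

By the theorems of Brenier and McCann~\cite{Brenier,McCann}, there is a convex function $\psi$ whose gradient carries $\rho$ to the uniform law on the unit ball. Moreover, $\det D^2\psi=c_p\rho$ almost everywhere, where $D^2\psi$ is the absolutely continuous part of the Hessian and $c_p$ is the volume of the ball. The gradient is unique and depends measurably on $(F,Y)$. Let $\varphi_j$ be the density of $\mathcal N(0,jI)$, and put $\Phi_{F,Y}=\nabla\psi*\varphi_2$. Then $|\Phi_{F,Y}|\le1$. We bound
\[
J=\sum_{i=1}^p\E\,\zeta_i'\big(\Phi_{F,Y}(X)-\Phi_{F,Y}(X-\zeta_i)\big)
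\]
from both sides.

\emph{Upper bound.} The vector $\Phi_{F,Y}(X)$ is a function of $(F,X,N^*)$, so $|\E\,\zeta_i'\Phi_{F,Y}(X)|\le\alpha$. Likewise $\Phi_{F,Y-\zeta_i}(X-\zeta_i)$ is a function of $(F,X-\zeta_i,N^*)$, so $|\E\,\zeta_i'\Phi_{F,Y-\zeta_i}(X-\zeta_i)|\le\alpha$. Given $(F,X,\zeta_i)$, the densities of $Y$ and $Y-\zeta_i$ are at $L^1$ distance at most $\alpha|\zeta_i|$. Replacing the subscript $Y-\zeta_i$ by $Y$ therefore costs at most $\alpha\E|\zeta_i|^2$. Thus $J\le C\alpha$.

\emph{Lower bound.} The singular part of the Hessian of $\psi$ is positive semidefinite, so $D\Phi\succeq D^2\psi*\varphi_2$. For $0\le a\le1$, the inequality $|z+a\zeta|^2\le2|z|^2+2|\zeta|^2$ gives
\[
\varphi_2(z+a\zeta)\ge2^{-p/2}e^{-|\zeta|^2/2}\varphi_1(z).
\]
Consequently
\[
\zeta'\big(\Phi(x)-\Phi(x-\zeta)\big)=\int_0^1\zeta'D\Phi(x-a\zeta)\zeta\,da\ge2^{-p/2}e^{-|\zeta|^2/2}\,\zeta'(D^2\psi*\varphi_1)(x)\,\zeta .
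\]
Put $G=\sum_ie^{-|\zeta_i|^2/2}\zeta_i\zeta_i'$. The independence of $N$ and the arithmetic-geometric mean inequality yield
\[
J\ge c\,\E\tr\big(D^2\psi(X+N)\,G\big)\ge c\,\E\big(\rho(X+N)\det G\big)^{1/p}.
\]
We have $\ln\det G=2\ln|\det(\zeta_1,\dots,\zeta_p)|-\frac12\sum_i|\zeta_i|^2$. The joint density of the $\zeta_i$ is at most a constant times that of $\mathcal N(0,\Lambda I)$, under which $\ln|\det|$ is integrable. Hence $\E\ln\det G\ge-C$, and Jensen's inequality gives $J\ge c\,2^{-\hd(X+N\mid F,Y)/p}$.

The two bounds show that $\hd(X+N\mid F,Y)\ge p\log(1/\alpha)-C$. On the other hand,
\[
\hd(Y\mid F,X+N)\le\hd(\alpha^{-1}N^*-N)\le p\log(1/\alpha)+C.
\]
By the chain rule,
\[
\hd(Y\mid F)-\hd(X+N\mid F)=\hd(Y\mid F,X+N)-\hd(X+N\mid F,Y)\le C .
\]
\end{IEEEproof}

\subsection{The Exact Constant}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iv)]
We may assume that $A$ is not stable and that $\eps$ is below a small constant, since otherwise the claim is trivial. Choose a real basis that separates the eigenvalues inside, on and outside the unit circle. If $h>0$ (Case U), let $\bar X_t\in\R^p$ be the component outside the circle. If $h=0$ (Case M), let it be the component on the circle. This component obeys~\eqref{eq:sys} with a controllable pair $(\bar A,\bar B)$, whose Gramians we denote by $\bar W_m$.

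\emph{Step 1: Eve cannot predict displacements.} For $n\le m\le\ell$ put
\[
\zeta(m)=\bar X_\ell-\bar A^m\bar X_{\ell-m}=\sum_{j<m}\bar A^j\bar Bw_{\ell-1-j}.
\]
It has covariance $\bar W_m$ and is independent of $X_{\ell-m}$. By the law of total covariance,~\eqref{eq:one} says that $\E[X_t\mid F,X_\tau]-\E[X_t\mid X_\tau]$ has covariance at most $\eps\Cov(X_t\mid X_\tau)$. Using this with $(\tau,t)=(\ell-m,\ell)$ and with $(\tau,t)=(\ell,\ell-m)$, we obtain
\begin{equation}\label{eq:means}
\big\|\bar W_m^{-1/2}\E[\zeta(m)\mid F,X_{\ell-m}]\big\|_2\le\sqrt{p\eps},\qquad
\big\|\bar W_m^{-1/2}\E[\zeta(m)\mid F,X_\ell]\big\|_2\le\sqrt{p\eps}+\beta(m),
\end{equation}
where
\[
\beta(m)=\big\|\bar W_m^{-1/2}\E[\zeta(m)\mid X_\ell]\big\|_2\le C\sum_{j<m}\|\bar W_m^{-1/2}\bar A^j\|\,\|W_\ell^{-1/2}A^j\| .
\]
Lemma~\ref{lem:gram}(b), applied to both pairs, gives
\[
\beta(m)\le C\big(m\varrho^m+\ell^{-1/2}+\varrho^{\ell-m}\big)\quad\text{in Case U},\qquad
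\beta(m)\le C\big(m^{-1/2}+(m/\ell)^{1/2}\big)\quad\text{in Case M}.
\]

\emph{Step 2: one range of scales.} To a scale $m$ attach the lags $m_1,\dots,m_p$, where $m_i=m+(i-1)n$ in Case U and $m_i=im$ in Case M. Choose a large integer $m_-$, depending only on $\eps$ and the system. Put $m_+=\ell-m_-$ in Case U and $m_+=\lfloor\ell/m_-\rfloor$ in Case M. If $m_-$ is large enough, then for every $m\in[m_-,m_+]$ all the lags satisfy $m_i\le\ell$ and $\beta(m_i)\le\sqrt\eps$. If $m_+<m_-$, then $\ell\le C_\eps$, so $\Gamma\le C_\eps s$ and there is nothing to prove.

Fix $m\in[m_-,m_+]$. The vectors $\zeta(m_1)$ and $\zeta(m_i)-\zeta(m_{i-1})$, $2\le i\le p$, are independent. By Lemma~\ref{lem:gram}(c) and (d), each has covariance $\asymp\bar W_m$. Hence the vectors $\zeta_i=\bar W_m^{-1/2}\zeta(m_i)$ have joint covariance $\asymp I$, with constants independent of $m$, $\ell$ and $\eps$.

Put $X=\bar W_m^{-1/2}\bar X_\ell$. Then $X$ is a function of $X_\ell$, and $X-\zeta_i$ is a function of $X_{\ell-m_i}$. By~\eqref{eq:means} and the tower property, Lemma~\ref{lem:flat} applies with $\alpha=C\sqrt\eps$. Write $e(\Sigma)=\hd(\bar X_\ell+\Sigma^{1/2}N\mid F)$, which is nondecreasing in $\Sigma$. We conclude that
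\begin{equation}\label{eq:scale}
e(\bar W_{m'})\le e(\bar W_m)+C\qquad\text{whenever }\bar W_{m'}\preceq\alpha^{-2}\bar W_m .
\end{equation}

\emph{Step 3: adding the scales.} By Lemma~\ref{lem:gram}(c) and (d), the condition in~\eqref{eq:scale} holds for $m\le m'\le m+c\log(1/\eps)$ in Case U, and for $m\le m'\le\eps^{-c}m$ in Case M. In both cases we can pass from $m_-$ to $m_+$ in $\nu\le1+Cg(\ell)/\log(1/\eps)$ steps. Since $e(\Sigma)\ge\hd(\Sigma^{1/2}N)$,
\begin{align*}
H(X_\ell\mid F)&\ge I\big(\bar X_\ell;\bar X_\ell+\bar W_{m_-}^{1/2}N\mid F\big)=e(\bar W_{m_-})-\hd(\bar W_{m_-}^{1/2}N)\\
&\ge\tfrac12\log\det\bar W_{m_+}-\tfrac12\log\det\bar W_{m_-}-C\nu .
\end{align*}
By Lemma~\ref{lem:gram}(a), the two determinant terms contribute at least $h\ell-C_\eps$ in Case U, and at least $\frac d2\log\ell-C_\eps$ in Case M. In Case U we also have $\frac d2\log\ell\le h\ell/\log(1/\eps)+C_\eps$. So in both cases
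\[
H(X_\ell\mid F)\ge\big(1-C/\log(1/\eps)\big)g(\ell)-C_\eps ,
\]
and~\eqref{eq:chain} completes the proof.
\end{IEEEproof}

\subsection{The Cost of Adaptivity for Stable Systems}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(v)]
Choose $v$ with $|B'v|=1$ and put $x_t=v'X_t$. Then $v'R_{\{\tau\},t}v\ge1$ whenever $\tau<t$. Given $Z$, the variables $x_1,\dots,x_T$ are vectors in the $L^2$ space of the posterior, which has dimension at most $2^k$. Let $b^2=\frac1T\sum_t\E[x_t^2\mid Z]$. Stability gives $\E b^2\le C$.

At least $T/2$ of these vectors have norm at most $\sqrt2\,b$. By comparing volumes, two of them, say $x_\tau$ and $x_t$ with $\tau<t$, are within distance $2\sqrt2\,b/\big((T/2)^{2^{-k}}-1\big)$. Eve finds this pair from $Z$, opens $X_\tau$, and estimates $x_t$ by $x_\tau$. Hence
\[
\tfrac34\le D\le C\big((T/2)^{2^{-k}}-1\big)^{-2},
\]
which forces $2^k\ge c\log(T/2)$.
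\end{IEEEproof}

\section{Conclusion}
For linear Gaussian systems, distortion based security can withstand exact observations of the state with a finite key. The price is set by the volume that the noise can fill between snapshots. For a fixed number of scheduled snapshots, it is bounded for stable systems, logarithmic in the horizon when the spectral radius is one, and linear for unstable systems. In the last two cases we found the leading constant as $\eps\to0$, and coding delay does not improve it. The exact constant at a fixed $\eps$, the dependence of the remainder terms on the system, and the extension to nonlinear dynamics remain open.

\section{Appendices}
\subsection{Proof of Lemma~\ref{lem:gram}}\label{app:gram}
Work in a complex Jordan basis, which affects only the constants. Put $U_m=\sum_{j<m}A^j(A^j)^H$. Clearly $W_m\preceq CU_m$. For $m\ge n$, controllability gives
\[
nW_m\succeq\sum_{j=0}^{m-n}A^jW_n(A^j)^H\succeq cU_{m-n+1}.
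\]
Also $U_{j+1}\preceq(1+\|A\|^2)U_j$ for $j\ge1$. Hence $W_m\asymp U_m$.

The matrix $U_m$ is block diagonal. Consider a Jordan block $J=\lambda I+E$ of size $a$, where $E$ is the upper shift. On this block we find $G_m$ with $U_m\asymp G_mG_m^H$.

If $|\lambda|<1$, take $G_m=I$.

If $|\lambda|>1$, take $G_m=J^m$. This works because $U_m=J^m\big(\sum_{j=1}^mJ^{-j}(J^{-j})^H\big)(J^m)^H$, and the middle factor is $\asymp I$.

If $|\lambda|=1$, take $G_m=\sqrt m\,D_m$, where $D_m=\mathrm{diag}(m^{a-1},\dots,m,1)$. Then $D_m^{-1}JD_m=\lambda I+E/m$. With $e_a$ the last basis vector,
\[
G_m^{-1}U_mG_m^{-1}=\frac1m\sum_{j<m}(\lambda I+E/m)^jD_m^{-2}\big((\lambda I+E/m)^j\big)^H\longrightarrow\int_0^1(e^{xE/\lambda}e_a)(e^{xE/\lambda}e_a)^H\,dx .
\]
The limit is positive definite, because the entries of $e^{xE/\lambda}e_a$ are nonzero multiples of $1,x,\dots,x^{a-1}$.

In the three cases, $|\det G_m|$ equals $1$, $|\lambda|^{am}$ and $m^{a^2/2}$. Together with $W_m\succeq W_n\succeq cI$, this proves (a). In the same order, $\|G_m^{-1}J^j\|$ is at most $C\varrho^j$, $C\varrho^{m-j}$ and $Cm^{-1/2}$ for $0\le j\le m$, which proves (b). Part (c) follows from $G_m=A^m$. For (d), the matrices $G_m^{-1}J^{\pm im}G_m=(\lambda I+E/m)^{\pm im}$ are bounded for $i\le n$, and $\|G_m^{-1}G_{m'}\|\le(m'/m)^n$.\hfill$\blacksquare$

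\subsection{Proof of Lemma~\ref{lem:post}}\label{app:post}
We may assume that $R_{S,t}\ne0$. We may also assume that $M\ge2/\eps$, since otherwise the bound exceeds one. Let $\xi$ be the vector $X_t-\E[X_t\mid X_S]$, whitened on the range of $R_{S,t}$. It is a linear function of $y$, and under the true law it is standard Gaussian given $X_S$. Condition on $(P,K,X)$ with a clean window, write $x_S$ for the value of $X_S$, and put $\pi^*=\pi(\,\cdot\mid X_S=x_S)$.

\emph{Step 1: the moments of $\xi$ under $\pi^*$.} Call a scalar in the window free if $X_S$ does not fix it. Given $x_S$, the vector $\xi$ is an affine function of the free scalars. By the Markov property, their law under $\pi^*$ is supported on a translate of a grid of spacing $\delta$. On that grid it is proportional to $\prod p_0(y_i-\mu_i)$, with the product taken over the window.

Their true conditional density $p$ is Gaussian with covariance at least $\sigma^2I$, and is proportional to $\prod\varphi(y_i-\mu_i)$. The two products differ by a factor $e^{O(m\eta)}$, because $p_0=\varphi/\theta$. For any vector $\lambda$, the function $e^{\lambda'\xi}p$ equals $e^{|\lambda|^2/2}$ times a translate of $p$. Applying Lemma~\ref{lem:sum} to $p$ and to this translate gives
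\[
\E_{\pi^*}e^{\lambda'\xi}=e^{|\lambda|^2/2+O(m\eta)}\qquad\text{uniformly in }\lambda .
\]
In particular, $\xi$ is sub-Gaussian under $\pi^*$, and $\|\xi\|_{2r}\le C\sqrt r$.

Let $z$ be the component of $\xi$ along any unit vector. For $0<a\le1$,
\[
\E_{\pi^*}\sinh(az)=a\,\E_{\pi^*}z+O(a^3),\qquad \E_{\pi^*}\cosh(az)=1+\tfrac{a^2}2\,\E_{\pi^*}z^2+O(a^4).
\]
The left sides are $O(m\eta)$ and $1+a^2/2+O(a^4+m\eta)$, respectively. Taking $a=(m\eta)^{1/4}$ gives
\begin{equation}\label{eq:mom}
\E_{\pi^*}\xi=O(\sqrt{m\eta}),\qquad \E_{\pi^*}\xi\xi'=I+O(\sqrt{m\eta}).
\end{equation}

\emph{Step 2: sampling by the wrong keys.} By Lemma~\ref{lem:keys}, the trajectories $X^\kappa$ with $\kappa\ne K$ are $r$-wise independent with law $\pi$ under our conditioning. For $\chi\in\{1,\xi_i,\xi_i\xi_j\}$ put
\[
\Sigma_\chi=\sum_{\kappa\ne K}\mathbf 1\{X_S^\kappa=x_S\}\,\chi(X^\kappa).
\]
Its mean is $\bar M\,\E_{\pi^*}\chi$, where $\bar M=(2^k-1)\,\pi(X_S=x_S)$.

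Rosenthal's inequality~\cite{JSZ} states that independent centered variables $Y_\kappa$ satisfy
\[
\Big\|\sum Y_\kappa\Big\|_r\le Cr\Big[\Big(\sum\E Y_\kappa^2\Big)^{1/2}+\Big(\sum\E|Y_\kappa|^r\Big)^{1/r}\Big].
\]
For even $r$ the left side depends only on the joint laws of $r$ variables at a time, so $r$-wise independence is enough. With $M^*=\max(M,\bar M)$ we get
\[
\big\|\Sigma_\chi-\bar M\,\E_{\pi^*}\chi\big\|_r\le Cr\big(\bar M^{1/2}+r\bar M^{1/r}\big)\le Cr^2\sqrt{M^*}.
\]
Fix a small constant $c_1$. By Markov's inequality, all these deviations are at most $c_1\eps M^*$, except with probability $C\big(Cr^2/(\eps\sqrt M)\big)^r$.

Suppose that this holds and that $|\mathcal A_S|>M$. Then $\Sigma_1\ge M$, which forces $\bar M\ge M/2$ and hence $M^*\le2\bar M$. It follows that $\Sigma_\chi/\Sigma_1=\E_{\pi^*}\chi+O(c_1\eps)$ for every $\chi$. By~\eqref{eq:mom} and the hypothesis $m\eta\le c\eps^2$, the empirical covariance of $\xi$ over $\mathcal A_S\setminus\{K\}$ is at least $(1-\eps/2)I$. Adding the true key reduces this lower bound by a factor no worse than $M/(M+1)\ge1-\eps/2$. Undoing the whitening gives $\widehat R_{S,t}\succeq(1-\eps)R_{S,t}$.\hfill$\blacksquare$

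\begin{thebibliography}{99}
\bibitem{AKDFT} G. K. Agarwal, M. Karmoose, S. Diggavi, C. Fragouli and P. Tabuada, ``Distortion based light-weight security for cyber-physical systems,'' arXiv:2006.15998, 2020.
\bibitem{SC14} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 12, 2014.
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.
\bibitem{Yamamoto} H. Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{Tsai} C.-Y. Tsai, G. K. Agarwal, C. Fragouli and S. Diggavi, ``A distortion based approach for protecting inferences,'' arXiv:1703.00482, 2017.
\bibitem{JR} A. Juels and T. Ristenpart, ``Honey encryption: Security beyond the brute-force bound,'' in \emph{EUROCRYPT}, 2014.
\bibitem{Han} B. Han, Y. Zhu, Y. Zhao, R. F. Schaefer, Y. L. Guan and H. D. Schotten, ``All or a fake: A case for deceptive security,'' arXiv:2612.02931, 2026.
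\bibitem{TGP} A. Tsiamis, K. Gatsis and G. J. Pappas, ``State-secrecy codes for networked linear systems,'' arXiv:1709.04530, 2017.
\bibitem{Wiese} M. Wiese, T. J. Oechtering, K. H. Johansson, P. Papadimitratos, H. Sandberg and M. Skoglund, ``Secure estimation and zero-error secrecy capacity,'' arXiv:1612.05552, 2016.
\bibitem{TM} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{MR} D. Micciancio and O. Regev, ``Worst-case to average-case reductions based on Gaussian measures,'' \emph{SIAM J. Comput.}, vol. 37, 2007.
\bibitem{LLB} C. Ling, L. Luzzi and M. R. Bloch, ``Secret key generation from Gaussian sources using lattice hashing,'' in \emph{Proc. IEEE ISIT}, 2013.
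\bibitem{Wilson} D. B. Wilson, ``Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP),'' in \emph{Monte Carlo Methods}, Fields Inst. Commun., vol. 26, 2000.
\bibitem{Nelson} E. Nelson, \emph{Dynamical Theories of Brownian Motion}. Princeton Univ. Press, 1967.
\bibitem{Serre} D. Serre, ``Divergence-free positive symmetric tensors and fluid dynamics,'' arXiv:1705.00331, 2017.
\bibitem{HS} M. Hochman and P. Shmerkin, ``Local entropy averages and projections of fractal measures,'' \emph{Ann. of Math.}, vol. 175, 2012.
\bibitem{Luenberger} D. G. Luenberger, ``Canonical forms for linear multivariable systems,'' \emph{IEEE Trans. Autom. Control}, vol. 12, 1967.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
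\bibitem{Brenier} Y. Brenier, ``Polar factorization and monotone rearrangement of vector-valued functions,'' \emph{Comm. Pure Appl. Math.}, vol. 44, 1991.
\bibitem{McCann} R. J. McCann, ``A convexity principle for interacting gases,'' \emph{Adv. Math.}, vol. 128, 1997.
\bibitem{JSZ} W. B. Johnson, G. Schechtman and J. Zinn, ``Best constants in moment inequalities for linear combinations of independent and exchangeable random variables,'' \emph{Ann. Probab.}, vol. 13, 1985.
\end{thebibliography}
\end{document}
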